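# A short proof of the Gumbel limit for kernel estimators in the Radon white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform confidence regions in computerized tomography rest on the limit law of the maximal deviation of an estimator from its mean. For kernel-type estimators in the Gaussian white noise model, Bissantz, Holzmann and Proksch obtained a Gumbel limit by appealing to the extreme value theory of stationary Gaussian fields. We give a short proof of their theorem which uses no result from that theory. Conditioning the noise field to be large at one point adds, asymptotically, one independent ball to its excursion set. This yields a differential equation for the Laplace transform of the excursion volume, and the limit law follows by Taylor's formula. The proof covers every dimension $N\ge2$, every symmetric filter with values in $[0,1]$ and support in $[-1,1]$ that does not vanish almost everywhere, and every bounded region whose closure has positive volume. Two normalizing constants in the original statement are corrected.

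*Key words:* Confidence bands, Gaussian fields, Gumbel distribution, Radon transform, Size bias

*AMS subject classification:* Primary 62G15; Secondary 60G15, 60G70.

## 1 Introduction

In tomography an object is seen only through its integrals over lines or hyperplanes, that is, through its Radon transform (Natterer (1986)). Any reconstruction from noisy measurements contains bumps which the object does not have. To tell these from real features, one has to know how high the largest spurious bump is likely to be.

Limit theorems for such maximal deviations go back to Smirnov (1950) and Bickel and Rosenblatt (1973b) in density estimation. Multivariate versions were given by Rosenblatt (1976) and, for deconvolution, by Proksch et al. (2015). The Radon transform was treated by Bissantz, Holzmann and Proksch (2013), whose main result (their Theorem 2) is a Gumbel limit for kernel-type estimators in Gaussian white noise. They show that the stochastic error is a rescaled stationary Gaussian field, and then quote the limit law for its maximum from Bickel and Rosenblatt (1973a). The quoted result carries the difficulty.

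The standard route to results of this kind is presented in Leadbetter et al. (1983) and Piterbarg (1996). One finds the tail of the maximum over a fixed cube, usually by the double sum method of Pickands (1969); see Albin and Choi (2010) for an alternative in one dimension. One then cuts the domain into blocks, removes corridors between them, passes to a grid, and decouples the blocks by the normal comparison inequality. Blocks and Gaussian comparison also underlie the recent general results of Beliaev and Hegde (2026, Theorem 2.2) on high local maxima and of Dębicki et al. (2025) on excursion volumes.

In this paper we prove the theorem of Bissantz et al. (2013), with two constants corrected, and need none of these steps. Nor do we use a Kac–Rice formula or a Poisson approximation theorem. There is one main estimate, a first moment bound for an explicit coupling. The tools are Gaussian regression, the normal tail, and textbook facts from integration and Fourier analysis. The two signs of the error are treated together, and the region need not be approximated by rectangles.

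Several of the ideas have a history. Studying maxima through the time spent above a level, conditioning on one exceedance, and the resulting compound Poisson limit are due to Berman (1980, 1982). Square summability of correlations was already used in Berman (1964). The parabolic shape of a high excursion goes back to Kac and Slepian (1959) and Nosko (1969), and the mean reciprocal volume in our last computation is the harmonic mean formula of Aldous (1989). That size biasing adds an independent summand to a compound Poisson variable is classical, see Arratia et al. (2019, Section 11), and its use for limit theorems belongs to the method of Chen (1975).

Closest to our argument are two couplings. Holst and Janson (1990) couple a Gaussian sequence with its version conditioned on an exceedance. Beliaev and Hegde (2026, Theorem 2.3) couple the planar Bargmann–Fock field with its version conditioned on a high local maximum. They obtain a rate of convergence, for which they have to compare the critical points of the two fields. We compare volumes instead, so that by Fubini's theorem the fields need only be compared at one point at a time.

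Section 2 recalls the model. Section 3 introduces the estimator and states three lemmas and the theorem, and Section 4 contains the proofs. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $\operatorname{Vol}$ is Lebesgue measure on $\mathbb R^N$, $\varphi$ is the standard normal density, and $\Psi(u)=\int_u^\infty\varphi$.

## 2 The Radon transform in white noise

### 2.1 Radon transform

Let $N\ge2$. The Radon transform of $f\in L^1(\mathbb R^N)$ is

$$Rf(s,v)=\int_{\{x:\langle x,s\rangle=v\}}f,\qquad (s,v)\in\mathcal Z=\mathbb S^{N-1}\times\mathbb R .$$

The cylinder $\mathcal Z$ carries the measure $ds\,dv$, where $ds$ is the surface measure on the sphere, of total mass $\rho_N$.

### 2.2 Observations

We observe

$$dY(s,v)=Rf(s,v)\,ds\,dv+\epsilon\,dW(s,v),$$

where $\epsilon>0$ and $W$ is Gaussian white noise on $\mathcal Z$. Thus the integrals $\int g\,dW$, $g\in L^2(\mathcal Z)$, are jointly Gaussian and centered, and their covariance is the inner product of $L^2(\mathcal Z)$.

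## 3 Estimation and maximal deviation

### 3.1 Kernel and estimator

**Assumption 1.** The filter $F:\mathbb R\to[0,1]$ is measurable, symmetric, supported in $[-1,1]$, and not zero almost everywhere.

This covers Assumption 1 (i) and (ii) of Bissantz et al. (2013). The last condition is implicit there, since otherwise the estimator vanishes and cannot be normalized. No continuity of $F$ is required.

With the convention $\mathcal Fg(t)=\int g(v)e^{ivt}dv$, define the kernel with bandwidth $\delta>0$ and the estimator by

$$\mathcal FK_\delta(t)=\frac{|t|^{N-1}F(\delta|t|)}{2(2\pi)^{N-1}},\qquad \hat f(x;\delta,\epsilon)=\int_{\mathcal Z}K_\delta(\langle s,x\rangle-v)\,dY(s,v).$$

The normalized stochastic error

$$Y_\delta(x)=\epsilon^{-1}\delta^{N-1/2}\big(\hat f(x;\delta,\epsilon)-E\hat f(x;\delta,\epsilon)\big)=\delta^{N-1/2}\int_{\mathcal Z}K_\delta(\langle s,x\rangle-v)\,dW(s,v)$$

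involves neither $f$ nor $\epsilon$.

### 3.2 The noise field and its high excursions

Assumption 1 is in force throughout this subsection. Put

$$C_1=\frac{\rho_N}{2(2\pi)^{2N-1}}\int_0^1t^{2N-2}F(t)^2\,dt,\qquad \lambda=\frac{\int_{\mathbb R^N}w_1^2\,\|w\|^{N-1}F(\|w\|)^2\,dw}{\int_{\mathbb R^N}\|w\|^{N-1}F(\|w\|)^2\,dw},\tag{1}$$

and let $X(x)=C_1^{-1/2}\,Y_1(x/\sqrt\lambda)$. The first lemma collects the properties of this field. Stationarity and scaling were observed by Bissantz et al. (2013).

**Lemma 1.** *The centered Gaussian field $X$ is stationary, and $Y_\delta$ has the same law as $C_1^{1/2}X(\sqrt\lambda\,\cdot/\delta)$. There are constants $c,\kappa>0$ such that the following hold.*

*a. The covariance function $r$ of $X$ is smooth, with $r(0)=1$, $\nabla r(0)=0$ and $\nabla^2r(0)=-\mathrm{Id}$. Both $r$ and $\|\nabla r\|$ belong to $L^2(\mathbb R^N)$, and*
$$1-|r(x)|\ge4c\min(\|x\|^2,1),\qquad x\in\mathbb R^N.$$

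*b. The field $X$ has a version with smooth paths, and*
$$P\Big(\sup_{[-1,1]^N}\|\nabla^2X\|>2\kappa u\Big)\le\sqrt2\,e^{-u^2},\qquad u>0 .$$

We always work with the smooth versions of $X$ and $Y_\delta$.

Next we force $X$ to exceed a level $u>0$ at the origin, by resampling its value and its gradient there. Let $\zeta$ be standard exponential and $\eta$ standard normal in $\mathbb R^N$, with $\zeta,\eta,X$ independent. Define $\xi=\xi_u>u$ by $\Psi(\xi)=e^{-\zeta}\Psi(u)$, and set

$$X_u^*=X+\big(\xi-X(0)\big)\,r-\big\langle\eta-\nabla X(0),\nabla r\big\rangle .\tag{2}$$

For $t\in\mathbb R^N$ consider the indicators

$$I_u(t)=1\{|X(t/u)|>u\},\qquad I_u^*(t)=1\{|X_u^*(t/u)|>u\},\qquad J(t)=1\{\zeta+\langle\eta,t\rangle-\|t\|^2/2>0\}.$$

The last one is the indicator of the ball with center $\eta$ and radius $(2\zeta+\|\eta\|^2)^{1/2}$. Its volume $Q=\int J(t)\,dt$ is positive, integrable and independent of $X$. The main estimate says that the resampling adds this ball to the excursion set and changes almost nothing else.

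**Lemma 2.** *The field $X_u^*$ has the conditional law of $X$ given $X(0)>u$. For each $L>0$, uniformly over Borel sets $A\subset\mathbb R^N$ with $\operatorname{Vol}A\le L/\Psi(u)$,*

$$\int_AE\big|I_u^*(t)-I_u(t)-J(t)\big|\,dt\to0,\qquad u\to\infty .$$

This determines the limit of the Laplace transform of the excursion volume.

**Lemma 3.** *Let $B\subset\mathbb R^N$ be compact with positive volume. Let $u\to\infty$ and $a\to\infty$ in such a way that $2\Psi(u)\operatorname{Vol}(aB)\to(2\pi)^{N/2}\tau$ for some $\tau\in(0,\infty)$. Then $V=\int_{aB}I_u(t)\,dt$ satisfies*

$$\lim_{\theta\to\infty}\ \lim_{u\to\infty}Ee^{-\theta V}=e^{-\tau}.$$

### 3.3 Asymptotic distribution of the maximal deviation

**Theorem 4.** *Let $N\ge2$, let $F$ satisfy Assumption 1, and let $B\subset\mathbb R^N$ be a bounded set whose closure $\overline B$ has positive volume. With $C_1$ and $\lambda$ as in (1), put*

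$$M(\delta)=\sup_{x\in B}|Y_\delta(x)|,\qquad C_2=(2\pi)^{-N/2}\lambda^{N/2}\operatorname{Vol}\overline B,$$

$$D(\delta)=(2\log\delta^{-N})^{1/2}+\Big(\frac{N-1}2\log\log\delta^{-1}+\log\frac{(2N)^{(N-1)/2}C_2}{(2\pi)^{1/2}}\Big)(2\log\delta^{-N})^{-1/2}.$$

*Then for every $z\in\mathbb R$, as $\delta\to0$,*

$$P\Big((2\log\delta^{-N})^{1/2}\Big(\frac{M(\delta)}{C_1^{1/2}}-D(\delta)\Big)\le z\Big)\to\exp(-2e^{-z}).\tag{3}$$

**Remarks**

1. A Jordan measurable set is bounded and has the same volume as its closure. Theorem 2 of Bissantz et al. (2013) is thus the case of Jordan measurable $B$ and $z\ge0$, subject to the next remark.

2. Two constants in the version of that theorem dated November 14, 2013 need correction, as the covariance formula (4) below shows. First, its $C_1$ lacks the factor $\rho_N$. For $N=2$, the probability in (3) tends to $0$ without this factor. Second, its $C_2$ has $F$ where (1) has $F^2$. This makes no difference for an indicator filter, but it does in general. For $N=2$ and $F(t)=(1-t^2)_+$ it replaces $\lambda=1/6$ by $3/14$, which shifts the limit law.

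3. Let $0<\alpha<1$ and $z_\alpha=-\log(-\frac12\log(1-\alpha))$. By (3), the band around $\hat f$ of half-width
$$\epsilon\,\delta^{1/2-N}C_1^{1/2}\big(D(\delta)+z_\alpha(2\log\delta^{-N})^{-1/2}\big)$$
contains $E\hat f$ on all of $B$ with probability tending to $1-\alpha$.

4. The proof uses the field only through Lemma 1. It does rely on smooth paths, so it does not replace the classical theory for rough fields.

## 4 Proofs

We first record the facts about the normal tail that will be needed.

**Remark 1.** The identity $\Psi(u)=\varphi(u)\int_0^\infty e^{-uh-h^2/2}\,dh$ gives

(i) $\Psi(u)\sim\varphi(u)/u$ as $u\to\infty$;

(ii) $\Psi(u+h/u)/\Psi(u)\to e^{-h}$ as $u\to\infty$, locally uniformly in $h\in\mathbb R$;

(iii) $\Psi(y)/\Psi(u)\le e^{-(y^2-u^2)/2}$ for $y\ge u\ge0$.

### 4.1 Proof of Lemma 1

Let $p$ be the probability density on $\mathbb R^N$ proportional to $\|w\|^{N-1}F(\|w\|)^2$. It is bounded, radial and supported in the unit ball. Apply Plancherel's theorem in $v$, and then substitute $w=\delta ts$, which covers $\mathbb R^N$ twice. This gives

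$$\begin{aligned}\operatorname{Cov}\big(Y_\delta(x),Y_\delta(y)\big)&=\frac{\delta^{2N-1}}{4(2\pi)^{2N-1}}\int_{\mathbb S^{N-1}}\int_{\mathbb R}e^{it\langle s,x-y\rangle}|t|^{2N-2}F(\delta|t|)^2\,dt\,ds\\&=C_1\int_{\mathbb R^N}e^{i\langle w,x-y\rangle/\delta}\,p(w)\,dw.\end{aligned}\tag{4}$$

Stationarity and scaling follow, and $r(x)=\int e^{ib\langle w,x\rangle}p(w)\,dw$ with $b=\lambda^{-1/2}$.

*a.* Differentiation under the integral gives smoothness and the values at $0$. Plancherel's theorem gives square integrability. The lower bound on $1-|r|$ holds near $0$ by Taylor's formula. It holds elsewhere, for small enough $c$, because the characteristic function of a density is continuous, has modulus less than one off the origin, and vanishes at infinity.

*b.* The correspondence $e^{ib\langle\cdot,x\rangle}\mapsto X(x)$ preserves inner products between $L^2(p\,dw)$ and $L^2(P)$. The exponential series converges uniformly on the unit ball. Hence, in $L^2(P)$,

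$$X(x)=\sum_{\beta\in\mathbb N_0^N}g_\beta\,\frac{x^\beta}{\beta!},$$

where the mean square derivative $g_\beta=\partial^\beta X(0)$ corresponds to $(ibw)^\beta$. It is centered normal with standard deviation at most $b^{|\beta|}$. Since $\sum_\beta E|g_\beta|\,k^{|\beta|}/\beta!<\infty$ for every $k\in\mathbb N$, the series almost surely defines an entire function, which is the required version. Termwise differentiation gives

$$H:=\sup_{[-1,1]^N}\|\nabla^2X\|\le\sum_{i,j,\beta}\frac{|g_{\beta+e_i+e_j}|}{\beta!}.$$

Put $\kappa=\sum_{i,j,\beta}b^{|\beta|+2}/\beta!<\infty$. Then $H/\kappa$ is bounded by a convex combination of absolute values of centered normal variables of variance at most one. By Jensen's inequality $E\exp(H^2/(4\kappa^2))\le\sqrt2$, and Markov's inequality gives the claim. $\square$

### 4.2 Proof of Lemma 2

By Lemma 1a, the vector $(X(0),\nabla X(0))$ is standard normal, and its covariance with $X(x)$ is $(r(x),-\nabla r(x))$. It is therefore independent of the residual field $X-X(0)r+\langle\nabla X(0),\nabla r\rangle$. Formula (2) keeps the residual and replaces the vector by $(\xi,\eta)$. Since $P(\xi>y)=\Psi(y)/\Psi(u)$ for $y\ge u$, the first assertion follows.

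Write $d_u(t)=E|I_u^*(t)-I_u(t)-J(t)|$. We show that $d_u\to0$ pointwise, and then bound it in two ways.

*Pointwise limit.* We have $X_u^*=\xi r+Z$, where $Z$ is smooth, does not depend on $u$, and satisfies $Z(0)=0$ and $\nabla Z(0)=\eta$. By Remark 1 (ii) and the monotonicity of $\Psi$, $u(\xi-u)\to\zeta$. Hence, for fixed $t$,

$$u\big(X_u^*(t/u)-u\big)=u(\xi-u)\,r(t/u)+uZ(t/u)-u^2\big(1-r(t/u)\big)\to\zeta+\langle\eta,t\rangle-\|t\|^2/2 .$$

The limit is almost surely nonzero, so $I_u^*(t)\to J(t)$ almost surely. As $EI_u(t)=2\Psi(u)\to0$, we get $d_u(t)\to0$.

*A bound for all $t$.* Let $\varrho=|r(t/u)|$. If $X(0)>u$ and $|X(t/u)|>u$, then one of the two variables $X(0)\pm X(t/u)$ exceeds $2u$. Each has variance at most $2(1+\varrho)$. By Remark 1 (iii) and Lemma 1a,

$$EI_u^*(t)\le\frac{2\Psi\big(u\sqrt{2/(1+\varrho)}\big)}{\Psi(u)}\le2e^{-u^2(1-\varrho)/4}\le2e^{-c\|t\|^2}+2e^{-cu^2}.$$

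The function $g(t)=2e^{-c\|t\|^2}+EJ(t)$ is integrable because $EQ<\infty$, and

$$d_u(t)\le g(t)+2e^{-cu^2}+2\Psi(u).\tag{5}$$

*A bound where the correlation is small.* Let

$$S_u=\{t:\ |r(t/u)|+\|\nabla r(t/u)\|>u^{-3}\}.$$

By square integrability and Chebyshev's inequality, $\operatorname{Vol}S_u=O(u^{N+6})$.

Each of $\xi$, $|X(0)|$, $\|\eta\|$ and $\|\nabla X(0)\|$ exceeds $2u$ with probability $O(e^{-3u^2/2})$. For $\xi$ this is Remark 1 (iii), and for the others it follows from $Ee^{3\|\eta\|^2/8}<\infty$. If none of them exceeds $2u$ and $t\notin S_u$, then (2) gives $|X_u^*(t/u)-X(t/u)|\le8u^{-2}$. In that case $I_u^*(t)$ and $I_u(t)$ can differ only if $|X(t/u)|$ is within $8u^{-2}$ of $u$. By Remark 1 (i) and (ii), uniformly in $t\notin S_u$,

$$d_u(t)\le EJ(t)+O(e^{-3u^2/2})+2\big(\Psi(u-8u^{-2})-\Psi(u+8u^{-2})\big)\le g(t)+o(\Psi(u)).\tag{6}$$

Using (5) on $S_u$ and (6) on its complement, we obtain

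$$\int_Ad_u\le\int_{\mathbb R^N}\min(d_u,g)+\big(2e^{-cu^2}+2\Psi(u)\big)\operatorname{Vol}S_u+o(\Psi(u))\operatorname{Vol}A .$$

The first term tends to zero by dominated convergence, the second because $\operatorname{Vol}S_u$ grows at most polynomially, and the third because $\operatorname{Vol}A\le L/\Psi(u)$. $\square$

### 4.3 Proof of Lemma 3

Put $A=aB$ and $\Lambda(\theta)=Ee^{-\theta V}$ for $\theta\ge0$. The mean $\mu=EV=2\Psi(u)\operatorname{Vol}A$ tends to $(2\pi)^{N/2}\tau$. Let $U$ be uniform on $A$ and independent of $(X,\zeta,\eta)$, and set

$$V^*=\int_{A-U}I_u^*(t)\,dt,\qquad V^\circ=\int_{A-U}I_u(t)\,dt .$$

By Fubini's theorem, the symmetry $X\overset d=-X$, stationarity and the first part of Lemma 2,

$$-\Lambda'(\theta)=\int_AE\big[I_u(x)e^{-\theta V}\big]dx=2\Psi(u)\int_AE\big[e^{-\theta V}\,\big|\,X(x/u)>u\big]dx=\mu\,Ee^{-\theta V^*}.\tag{7}$$

The variable $V^\circ$ has the law of $V$, by stationarity, and it is independent of $Q$. Moreover,

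$$E|V^*-V^\circ-Q|\le\sup_{x\in A}\int_{A-x}d_u(t)\,dt+\int_{\mathbb R^N}EJ(t)\,P(U+t\notin A)\,dt\to0 .$$

Indeed, the first term tends to zero by Lemma 2. The second does so by dominated convergence, since

$$P(U+t\notin A)=\frac{\operatorname{Vol}\big(B\setminus(B-t/a)\big)}{\operatorname{Vol}B}\to0$$

by the continuity of translations in $L^1(\mathbb R^N)$.

As $y\mapsto e^{-\theta y}$ is $\theta$-Lipschitz on $[0,\infty)$, equation (7) becomes

$$-\Lambda'(\theta)=\mu\,\Lambda(\theta)\,Ee^{-\theta Q}+o(1),$$

uniformly for bounded $\theta$. By Jensen's inequality $\Lambda(\theta)\ge e^{-\theta\mu}$, so we may divide by $\Lambda(\theta)$ and integrate, starting from $\Lambda(0)=1$. Thus

$$\lim_{u\to\infty}\log\Lambda(\theta)=-(2\pi)^{N/2}\,\tau\,E\Big[\frac{1-e^{-\theta Q}}Q\Big].$$

As $\theta\to\infty$, the expectation increases to $E[1/Q]$. To evaluate it, let $h=\zeta+\|\eta\|^2/2$. The pair $(h,\eta)$ has density $(2\pi)^{-N/2}e^{-h}$ on $\{\|\eta\|^2<2h\}$, and $Q$ is exactly the volume of the section of this set at height $h$. Integration over $\eta$ therefore cancels the factor $1/Q$, and

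$$E[1/Q]=(2\pi)^{-N/2}\int_0^\infty e^{-h}\,dh=(2\pi)^{-N/2}.\qquad\square$$

### 4.4 Proof of Theorem 4

Since the paths are continuous, we may replace $B$ by its closure and assume that it is compact. Put $T=\sqrt\lambda/\delta$, $\ell=(2\log\delta^{-N})^{1/2}$ and

$$u_z=D(\delta)+\frac z\ell=\ell+\frac1\ell\Big(z+\log\frac{C_2\,\ell^{N-1}}{\sqrt{2\pi}}\Big).$$

By Lemma 1, the probability in (3) equals $P_\delta=P(\sup_{TB}|X|\le u_z)$. Squaring $u_z$ gives $\varphi(u_z)\sim\delta^Ne^{-z}/(C_2\ell^{N-1})$. Since $u_z\sim\ell$, Remark 1 (i) yields, for every $z\in\mathbb R$,

$$\Psi(u_z)\operatorname{Vol}(u_zTB)\to(2\pi)^{N/2}e^{-z}.\tag{8}$$

*Upper bound.* By (8), Lemma 3 applies with $u=u_z$, $a=uT$ and $\tau=2e^{-z}$. As $P_\delta\le P(V=0)\le Ee^{-\theta V}$ for all $\theta>0$, we get $\limsup_{\delta\to0}P_\delta\le\exp(-2e^{-z})$.

*Lower bound.* We lower the level and enlarge the set slightly, so that an exceedance of $u_z$ forces a definite amount of volume. Fix $\gamma>0$, let $B_\gamma$ be the closed $\gamma$-neighborhood of $B$, and now take

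$$u=u_{z-2\gamma},\qquad V=u^N\operatorname{Vol}\{x\in TB_\gamma:\ |X(x)|>u\}.$$

By (8), Lemma 3 applies to $B_\gamma$ with $a=uT$ and $\tau_\gamma=2e^{2\gamma-z}\operatorname{Vol}B_\gamma/\operatorname{Vol}B$. For small $\delta$ we also have $u_z-u=2\gamma/\ell\ge\gamma/u$.

Let $\Omega_\delta$ be the event that $\|\nabla^2X\|\le2\kappa u$ on $TB_\gamma$. This set is covered by $O(T^N)$ translates of $[-1,1]^N$, and $T^N=O(1/\Psi(u))$ by (8). Lemma 1b therefore gives $P(\Omega_\delta^c)=O(e^{-u^2}/\Psi(u))\to0$.

Suppose that $\Omega_\delta$ occurs and that $|X(x)|>u_z$ for some $x\in TB$. Changing the sign of $X$ if necessary, let $X(x)>u_z$. Consider the half-ball of all $y$ with

$$\|y-x\|\le\frac{\sqrt{\gamma/\kappa}}{u},\qquad\langle\nabla X(x),y-x\rangle\ge0 .$$

For small $\delta$ it lies in $TB_\gamma$, and on it Taylor's formula gives

$$X(y)\ge X(x)-\kappa u\|y-x\|^2>u_z-\gamma/u\ge u .$$

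Hence $V\ge v_\gamma$, where $v_\gamma>0$ is half the volume of a ball of radius $\sqrt{\gamma/\kappa}$. It follows that

$$Ee^{-\theta V}\le P_\delta+P(\Omega_\delta^c)+e^{-\theta v_\gamma}.$$

Letting $\delta\to0$ and then $\theta\to\infty$, we obtain $\liminf_{\delta\to0}P_\delta\ge e^{-\tau_\gamma}$ from Lemma 3. Finally let $\gamma\to0$. Since $B$ is compact, $\operatorname{Vol}B_\gamma\to\operatorname{Vol}B$, so $\tau_\gamma\to2e^{-z}$. This proves (3). $\square$

## References

ALBIN, J. M. P. and CHOI, H. (2010). A new proof of an old result by Pickands. *Electron. Commun. Probab.*, **15** 339–345.

ALDOUS, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic.* Springer, New York.

ARRATIA, R., GOLDSTEIN, L. and KOCHMAN, F. (2019). Size bias for one and all. *Probab. Surv.*, **16** 1–61. arXiv:1308.2729.

BELIAEV, D. and HEGDE, A. (2026). High local maxima of stationary smooth Gaussian fields. Preprint, arXiv:2602.20434.

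BERMAN, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*, **35** 502–516.

BERMAN, S. M. (1980). A compound Poisson limit for stationary sums, and sojourns of Gaussian processes. *Ann. Probab.*, **8** 511–538.

BERMAN, S. M. (1982). Sojourns and extremes of stationary processes. *Ann. Probab.*, **10** 1–46.

BICKEL, P. and ROSENBLATT, M. (1973a). Two-dimensional random fields. In *Multivariate Analysis III.* Academic Press, New York, 3–15.

BICKEL, P. J. and ROSENBLATT, M. (1973b). On some global measures of the deviations of density function estimates. *Ann. Statist.*, **1** 1071–1095.

BISSANTZ, N., HOLZMANN, H. and PROKSCH, K. (2013). Confidence regions for images observed under the Radon transform. Version of November 14, 2013.

CHEN, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.*, **3** 534–545.

DĘBICKI, K., HASHORVA, E. and MICHNA, Z. (2025). Sojourns of vector-valued stationary Gaussian random fields. Preprint, arXiv:2510.06930, version of September 2026.

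HOLST, L. and JANSON, S. (1990). Poisson approximation using the Stein–Chen method and coupling: number of exceedances of Gaussian random variables. *Ann. Probab.*, **18** 713–723.

KAC, M. and SLEPIAN, D. (1959). Large excursions of Gaussian processes. *Ann. Math. Statist.*, **30** 1215–1228.

LEADBETTER, M. R., LINDGREN, G. and ROOTZÉN, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer, New York.

NATTERER, F. (1986). *The Mathematics of Computerized Tomography.* Teubner, Stuttgart.

NOSKO, V. P. (1969). Local structure of Gaussian random fields in the neighborhood of high-level shines. *Dokl. Akad. Nauk SSSR*, **189** 714–717.

PICKANDS, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.*, **145** 51–73.

PITERBARG, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* American Mathematical Society, Providence.

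PROKSCH, K., BISSANTZ, N. and DETTE, H. (2015). Confidence bands for multivariate and time dependent inverse regression models. *Bernoulli*, **21** 144–175.

ROSENBLATT, M. (1976). On the maximal deviation of $k$-dimensional density estimates. *Ann. Probab.*, **4** 1009–1015.

SMIRNOV, N. V. (1950). On the construction of confidence regions for the density of distribution of random variables. *Dokl. Akad. Nauk SSSR*, **74** 189–191.
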